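# Structure-Preserving Tucker Decompositions of Symmetric Tensors: A Square-Root Law for the Core Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure-preserving Tucker decomposition takes a subtensor of the input as its core. To preserve symmetry as well, the core should be a principal subtensor and all modes should share one factor matrix. We determine the cost of this requirement. Consider symmetric tensors of order $d$ and mode size $n$, target rank $r$, and cores of side $\ell$ with $r\log 2r\ll\ell\ll n$. For even $d\ge4$, the worst-case ratio of the smallest attainable squared error to the best symmetric rank-$r$ squared error is asymptotic to the $d$-th moment of $Z/\mathbb EZ$, where $Z$ is Poisson with mean $\ell^2/(nr)$. A randomized sampling algorithm attains this ratio, and no choice of indices and factor matrix improves it. For odd $d$, the top-degree term of this moment can be cancelled. For every $d\ge3$ and $r\ge 4$, and large $n$, the ratio $1+\varepsilon$ is attainable exactly when $\ell\gtrsim d\sqrt{nr/\varepsilon}$, with absolute constants.

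## 1. Introduction

The usual algorithms for the Tucker format produce a dense core whose entries have no direct meaning in terms of the data. Minster, Saibaba and Kilmer [7] proposed *structure-preserving* decompositions, in which the core is a subtensor of the input and so inherits sparsity, nonnegativity and integrality. Their algorithm selects a different index set and factor matrix in each mode. It therefore does not preserve symmetry, a property of moment tensors, hypergraph adjacency tensors, and the Hilbert tensor used as a test problem in [7].

The symmetric version has one index set $S$ and one factor matrix $A$:
$$\mathcal X\approx \mathcal X(S,\dots,S)\times_1A\times_2\cdots\times_dA .$$
If $\mathcal X$ is a moment or cumulant tensor of a random vector, the right side is the corresponding tensor of a linear reconstruction from the variables in $S$. If $\mathcal X$ describes a hypergraph, the core describes an induced subhypergraph. We ask how large $S$ must be for this approximation to compete with the best one of rank $r$.

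**Contributions and Contents.** Section 2 defines the worst-case squared error ratio $\kappa_d(n,r,\ell)$ for $|S|\le\ell$. It turns out to be governed by
$$\theta=\frac{nr}{\ell^2}\qquad\text{and}\qquad T_d(\theta)=\sum_{\pi}\theta^{\,d-|\pi|},$$
where $\pi$ ranges over the partitions of $\{1,\dots,d\}$ and $|\pi|$ is the number of blocks. Section 3 presents and analyzes a randomized algorithm. Section 4 proves lower bounds that hold for every $S$ and every $A$, however ill conditioned. Section 5 combines them to show that $\kappa_d\sim T_d(\theta)$ for even $d$; for example,
$$\kappa_4\sim1+6\theta+7\theta^2+\theta^3 .$$
For odd $d$, the upper and lower bounds both have degree $d-2$ in $\theta$. In both cases the core size needed for ratio $1+\varepsilon$ has order $d\sqrt{nr/\varepsilon}$.

**Related Work.** The error bound in [7] grows like $n^{d/2}$. Zhang, Fornace and Lindsey [12] obtained bounds independent of $n$, again with separate index sets and factors. Taking the union of their index sets gives a principal core with $d$ different factors. Our results show that independence of $n$ is impossible once the factors must agree. Symmetric Tucker decompositions with unconstrained cores are studied in [6].

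The closest result we know is for matrices. Wang and Zhang [10] proved that the standard Nyström formula can have squared Frobenius error ratio $\Omega(1+nr/\ell^2)$, and our examples borrow their block-diagonal layout. Their bound concerns one particular factor matrix, and for positive semidefinite matrices the obstruction disappears when the factor is free. For indefinite matrices, see [8]. We know of no earlier lower bound, or matching upper bound, for principal cores of order $d\ge3$.

Our algorithm combines sampling by leverage scores [2] and by their square roots [11]. Its analysis uses Hoeffding's orthogonal decomposition [4].

## 2. Background

### 2.1. Notation and preliminaries

All tensors are real, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $X_{(1)}$ for the mode-1 unfolding of $\mathcal X$, and
$$A\cdot\mathcal X=\mathcal X\times_1A\cdots\times_dA .$$
A symmetric tensor is identified with the form $\mathcal X(x)=\langle\mathcal X,x^{\otimes d}\rangle$, so that $(A\cdot\mathcal X)(x)=\mathcal X(A^\top x)$. The norm of a form is that of its symmetric tensor. Distinct monomials are orthogonal. If $F$ has degree $d-1$ and does not involve the variable $x_0$, then $\|x_0F\|^2=\|F\|^2/d$. The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

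### 2.2. Best approximation

The distance from a symmetric $\mathcal X$ to the symmetric tensors of multilinear rank at most $r$ is
$$\operatorname{opt}_r(\mathcal X)=\min_U\|\mathcal X-UU^\top\cdot\mathcal X\|,$$
where $U\in\mathbb R^{n\times r}$ has orthonormal columns. By the HOSVD bound [7, section 2.3], allowing nonsymmetric approximations lowers this distance by a factor of at most $\sqrt d$.

Let $P_S$ contain the columns of the identity indexed by $S$, and put $\mathcal X_S=P_S^\top\cdot\mathcal X$. A *principal approximation of size $\ell$* is a tensor
$$\widehat{\mathcal X}=A\cdot\mathcal X_S,\qquad |S|\le\ell,\quad A\in\mathbb R^{n\times|S|}.$$
Equivalently, $\widehat{\mathcal X}(x)=\mathcal X(P_SA^\top x)$. For $r\le\ell\le n$, let $\kappa_d(n,r,\ell)$ be the least constant such that every symmetric $\mathcal X$ of order $d$ and mode size $n$ satisfies
$$\inf_{\widehat{\mathcal X}}\|\mathcal X-\widehat{\mathcal X}\|^2\le\kappa_d(n,r,\ell)\operatorname{opt}_r(\mathcal X)^2,$$
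where the infimum is over principal approximations of size $\ell$.

### 2.3. Standard tools

If $Z$ is Poisson with mean $\mu$, all its cumulants equal $\mu$. Hence
$$\mathbb E(Z/\mu)^d=T_d(1/\mu).\tag{2.1}$$
When a partition is built one element at a time, element $j+1$ either starts a block or joins one of at most $j$ blocks. Thus, for $x\ge0$,
$$1+\tbinom d2x\le T_d(x)\le\prod_{j=1}^{d-1}(1+jx)\le e^{d^2x/2}.\tag{2.2}$$

We use two matrix inequalities.

* **Matrix Bernstein inequality** [9, Theorem 1.4]. Let $Z_j$ be independent symmetric $r\times r$ matrices with mean zero, $\|Z_j\|_2\le R$ and $\|\sum_j\mathbb EZ_j^2\|_2\le v$. Then $\mathbb P\{\lambda_{\max}(\sum_jZ_j)\ge\eta\}\le r\exp\!\big(-\eta^2/(2v+2R\eta/3)\big)$.
* **Hoffman–Wielandt inequality** [5]. Symmetric matrices with eigenvalues in decreasing order satisfy $\|F-G\|^2\ge\sum_i(\lambda_i(F)-\lambda_i(G))^2$.

## 3. Symmetric structure-preserving decompositions

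### 3.1. Algorithm

The algorithm starts from a basis $U$ with rows $u_j^\top$. It samples and reweights the rows, and then corrects the weights so that the range of $U$ is reproduced exactly. An entry of $\mathcal X$ with a repeated index receives the same weight several times. To control this, the sampling probabilities must dominate the square roots of the leverage scores.

The algorithm takes a random multiplier $\zeta$. We assume $|\zeta|\le K$, and that the moments $\nu_m=\mathbb E\zeta^m$ satisfy $\nu_1=1$ and $\nu_m\ge0$ for $m\le d$. The default is $\zeta\equiv1$, with $K=1$.

> **Algorithm 3.1 (Symmetric SP-HOSVD).**
>
> **Input:** tensor $\mathcal X$, matrix $U\in\mathbb R^{n\times r}$ with orthonormal columns, parameters $\tau,\beta>0$, multiplier $\zeta$.
>
> 1. Set $p_j=\min\{1,\max(\|u_j\|/\tau,\ \|u_j\|^2/\beta)\}$.
> 2. Put each $j$ in $S$ independently with probability $p_j$.
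> 3. Call $j$ *random* if $0<p_j<1$. For random $j$, set $s_j=\zeta_j\mathbf 1\{j\in S\}/p_j$, with independent copies $\zeta_j$ of $\zeta$. For other $j$, set $s_j=1$.
> 4. Form $W=U^\top\operatorname{diag}(s)$ and $H=WU$. Report failure if $H$ is singular.
>
> **Output:** core $\mathcal X_S$ and factor $A=UH^{-1}WP_S$.

**Computational Cost.** Given $U$, the sampling takes $O(nr)$ operations and forming $A$ takes $O(nr|S|)$. The tensor is accessed only to copy the core.

### 3.2. Error analysis

Let $\mathcal E=\mathcal X-UU^\top\cdot\mathcal X$, so that $U^\top\cdot\mathcal E=0$. The nonzero columns of $W$ lie in $S$, so the output is $\widehat{\mathcal X}=(UH^{-1}W)\cdot\mathcal X$. Since $H^{-1}WU=I$, the Pythagorean theorem gives
$$\|\mathcal X-\widehat{\mathcal X}\|^2=\|\mathcal E\|^2+\|(H^{-1}W)\cdot\mathcal E\|^2.\tag{3.1}$$
The same matrix $W$ acts in every mode, so we cannot take expectations one mode at a time. The next lemma treats all modes together. Put
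$$T_d^\zeta(x)=\sum_\pi x^{d-|\pi|}\prod_{B\in\pi}\nu_{|B|}^2,$$
which equals $T_d(x)$ when $\zeta\equiv1$.

**Lemma 3.1.** *If $U^\top\cdot\mathcal E=0$, then $\mathbb E\|W\cdot\mathcal E\|^2\le\Gamma\|\mathcal E\|^2$, where*
$$\Gamma=T_d^\zeta(\tau^2)-1+d^2\beta+K^{2d}\,T_d(\tau^2)\big((1+d\beta)^d-1\big).$$

*Proof.* For a multi-index $\mathbf i=(i_1,\dots,i_d)$, let $u_{\mathbf i}=u_{i_1}\otimes\cdots\otimes u_{i_d}$. Then
$$W\cdot\mathcal E=\sum_{\mathbf i}s_{i_1}\cdots s_{i_d}\,\mathcal E_{\mathbf i}u_{\mathbf i}.$$
For a function $f$ of $\mathbf i$, let $G[f]=\sum_{\mathbf i}f(\mathbf i)u_{\mathbf i}u_{\mathbf i}^\top$. This matrix is monotone in $f$ in the Loewner order, and $G[1]=I$. The matrix with columns $f(\mathbf i)u_{\mathbf i}$ has squared spectral norm $\|G[f^2]\|_2$, so
$$\Big\|\sum_{\mathbf i}f(\mathbf i)\mathcal E_{\mathbf i}u_{\mathbf i}\Big\|^2\le\|G[f^2]\|_2\sum_{\mathbf i:f(\mathbf i)\ne0}\mathcal E_{\mathbf i}^2.\tag{3.2}$$

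A random index $j$ satisfies $\|u_j\|/p_j\le\tau$ and $\|u_j\|^2\le\|u_j\|^2/p_j\le\beta$. Hence, for $1\le m\le d$,
$$(\mathbb Es_j^m)^2\|u_j\|^{2m-2}\le\nu_m^2\tau^{2m-2},\qquad \operatorname{Var}(s_j^m)\|u_j\|^{2m}\le\beta K^{2m}\tau^{2m-2}.\tag{3.3}$$
Set $G_1=\sum_ju_ju_j^\top=I$, and for $m\ge2$ set
$$G_m=\sum_{j\text{ random}}(\mathbb Es_j^m)^2(u_ju_j^\top)^{\otimes m}.$$
Since $(u_ju_j^\top)^{\otimes m}\preceq\|u_j\|^{2m-2}u_ju_j^\top\otimes I$, we have $\|G_m\|_2\le\nu_m^2\tau^{2m-2}$.

Define the *pattern* of $\mathbf i$ to be the partition of $\{1,\dots,d\}$ in which two distinct positions share a block exactly when they carry the same random index.

*The mean.* Let $\omega(\mathbf i)=\mathbb E\,s_{i_1}\cdots s_{i_d}\ge0$. Consider the terms of $G[\omega^2]$ with pattern $\pi$, and drop the condition that different blocks carry different random indices. This only adds positive semidefinite terms. The result is $\bigotimes_{B\in\pi}G_{|B|}$, up to a permutation of modes. Therefore
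$$G[\omega^2]\preceq T_d^\zeta(\tau^2)I.$$
Since $\omega=1$ unless a random index repeats,
$$(\omega-1)^2=\omega^2-1+2(1-\omega)\le\omega^2-1+2\sum_{a<b}\mathbf 1\{i_a=i_b\text{ is random}\}.$$
Each indicator has $G$-matrix at most $\beta I$. The hypothesis $U^\top\cdot\mathcal E=0$ gives $\mathbb E(W\cdot\mathcal E)=\sum_{\mathbf i}(\omega(\mathbf i)-1)\mathcal E_{\mathbf i}u_{\mathbf i}$. By (3.2),
$$\|\mathbb E(W\cdot\mathcal E)\|^2\le\big(T_d^\zeta(\tau^2)-1+d^2\beta\big)\|\mathcal E\|^2.\tag{3.4}$$

*The variance.* Let $m_j$ be the multiplicity of $j$ in $\mathbf i$. For a set $J$ of random indices, put
$$\phi_J(\mathbf i)=\prod_{j\in J}\big(s_j^{m_j}-\mathbb Es_j^{m_j}\big)\prod_{j\notin J}\mathbb Es_j^{m_j}.$$
Then $s_{i_1}\cdots s_{i_d}=\sum_J\phi_J(\mathbf i)$ and $\phi_\emptyset=\omega$. By independence, $\mathbb E\,\phi_J(\mathbf i)\phi_{J'}(\mathbf i')=0$ whenever $J\ne J'$. Also $\phi_J(\mathbf i)=0$ unless every element of $J$ occurs in $\mathbf i$.

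Group the terms of $G[\phi_J^2]$ by the pattern $\pi$ and by the blocks $B_j$ that carry the indices $j\in J$. For each $\pi$ there are at most $d^{|J|}$ choices of these blocks. Dropping distinctness as before, each group has spectral norm at most
$$\prod_{j\in J}\big(s_j^{|B_j|}-\mathbb Es_j^{|B_j|}\big)^2\|u_j\|^{2|B_j|}\prod_{\text{other }B\in\pi}\|G_{|B|}\|_2 .$$
Independence and (3.3) now give
$$\mathbb E\|G[\phi_J^2]\|_2\le(d\beta)^{|J|}K^{2d}T_d(\tau^2).$$
Apply (3.2) and sum over nonempty $J$. Each $\mathbf i$ contains at most $\binom dk$ sets $J$ of size $k$, so the variance of $W\cdot\mathcal E$ is at most $K^{2d}T_d(\tau^2)((1+d\beta)^d-1)\|\mathcal E\|^2$. Adding (3.4) completes the proof. ∎

**Theorem 3.2.** *Let $0<\eta<1$, and let $\Omega$ be the event $\lambda_{\min}(H)\ge1-\eta$. Algorithm 3.1 satisfies*
$$\mathbb E|S|\le\frac{\sqrt{nr}}\tau+\frac r\beta,\qquad \mathbb P(\Omega)\ge1-re^{-\eta^2/(4K^2\beta)},$$
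*and*
$$\mathbb E\Big[\big(\|\mathcal X-\widehat{\mathcal X}\|^2-\|\mathcal E\|^2\big)\mathbf 1_\Omega\Big]\le(1-\eta)^{-2d}\,\Gamma\,\|\mathcal E\|^2 .$$

*Proof.* The first bound follows from $\sum_j\|u_j\|^2=r$ and $\sum_j\|u_j\|\le\sqrt{nr}$. For the second, apply the matrix Bernstein inequality to $I-H=\sum_j(1-s_j)u_ju_j^\top$, with $R=2K\beta$ and $v=K^2\beta$. The third follows from (3.1) and Lemma 3.1. ∎

We record two choices of parameters. The first gives a guarantee for all sizes.

**Corollary 3.3.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1$, Algorithm 3.1 with $\zeta\equiv1$ and suitable $\tau,\beta$ satisfies, with probability at least $0.9$,*
$$|S|\le C\big(d\sqrt{nr/\varepsilon}+d^2r\log2r\big),\qquad\|\mathcal X-\widehat{\mathcal X}\|^2\le(1+\varepsilon)\|\mathcal E\|^2 .$$

*Proof.* For a small absolute constant $\delta$, take
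$$\tau^2=\frac{\delta\varepsilon}{d^2},\qquad\beta=\min\Big\{\tau^2,\frac{\delta}{d^2\log2r}\Big\},\qquad\eta=\frac1d .$$
Then $\Omega$ fails with probability at most $2^{-1/(4\delta)}$, and $(1-\eta)^{-2d}\le16$. By (2.2), $\Gamma\le e^{3\delta\varepsilon/2}-1+\delta\varepsilon$. If $r/\tau^2\le n$, then $r/\tau^2\le\sqrt{nr}/\tau$, so $\mathbb E|S|$ has the stated order. Otherwise $|S|\le n<\sqrt{nr}/\tau$. Apply Markov's inequality to $|S|$ and to the excess error, which is nonnegative by (3.1). ∎

The second choice optimizes the constant.

**Corollary 3.4.** *Fix $d\ge3$, and let $L=\ell/(r\log2r)\to\infty$. Uniformly in $n\ge\ell$,*
$$\kappa_d(n,r,\ell)\le(1+o(1))\,T_d(\theta).$$
*If $d$ is odd, then $\kappa_d(n,r,\ell)\le(1+o(1))\,T_d(\theta)-\theta^{d-1}$.*

*Proof.* Fix $\zeta$, and let $U$ attain $\operatorname{opt}_r(\mathcal X)$. Take
$$\eta=L^{-1/8},\qquad\beta=\frac1{\sqrt L\,\log2r},\qquad\tau=\frac{\sqrt\theta}{1-2\eta}.$$
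Then $\beta\to0$, $\mathbb P(\Omega)\to1$, and $\mathbb E|S|\le(1-\eta)\ell$. Since $\operatorname{Var}|S|\le\ell$, Chebyshev's inequality gives $\mathbb P\{|S|>\ell\}\le1/(\eta^2\ell)\to0$. Condition on $\Omega\cap\{|S|\le\ell\}$. By Theorem 3.2, the conditional expected squared error is at most
$$\big(T_d^\zeta(\theta)+o(1)T_d(\theta)\big)\operatorname{opt}_r(\mathcal X)^2 .$$
The choice $\zeta\equiv1$ proves the first claim.

For odd $d$, let $\zeta=-K$ with probability $w$, and $\zeta=(1+Kw)/(1-w)$ otherwise. Then $\nu_1=1$. The moment $\nu_d$ equals $1$ at $w=0$, and at $w=2K^{-d}$ it tends to $-1$ as $K\to\infty$. For large $K$, some intermediate $w$ therefore gives $\nu_d=0$, while $\nu_m=1+O_d(1/K)$ for $m<d$. The partition with one block drops out, so
$$T_d^\zeta(\theta)\le(1+C_d/K)\big(T_d(\theta)-\theta^{d-1}\big).$$
Let $L\to\infty$ and then $K\to\infty$. ∎

The polynomial $T_d$ has a simple origin. Suppose that $r=1$, $\zeta\equiv1$ and all rows of $U$ are equal. Then $G[\omega^2]$ is the normalized $d$-th moment of $|S\cap S'|$ for two independent samples $S$ and $S'$. For samples of expected size $\ell\ll n$, this count is nearly Poisson with mean $\ell^2/n$. The threshold $\ell\approx\sqrt n$ is thus the threshold of the birthday problem.

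### 3.3. Variants

**1. Computing the basis.** All unfoldings of a symmetric tensor agree, so $\|\mathcal E\|^2\le d\,\|(I-UU^\top)X_{(1)}\|^2$. A single randomized SVD [3] with oversampling $k\ge2$ therefore gives $\mathbb E\|\mathcal E\|^2\le d\,(1+\frac r{k-1})\operatorname{opt}_r(\mathcal X)^2$, by the bound stated in [7, section 2.4].

**2. Antisymmetric tensors.** Theorem 3.2 does not use symmetry. If $\mathcal X$ is antisymmetric, as in [1], then so are $\mathcal X_S$, $\widehat{\mathcal X}$ and $\mathcal E$. In particular, $\mathcal E$ vanishes wherever an index repeats, and the sums in Lemma 3.1 may be restricted to multi-indices with distinct entries. There $\omega=1$, and the only pattern is the partition into singletons. With $\zeta\equiv1$ and $\tau=\infty$, the proof gives $\Gamma=(1+d\beta)^d-1$. Taking $\beta$ and $\eta$ as in Corollary 3.3 yields the same error guarantee with
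$$|S|=O\big(d^2r(1/\varepsilon+\log2r)\big),$$
which is independent of $n$. The next section shows that no such bound holds for symmetric tensors.

## 4. Lower bounds

An arbitrary factor matrix can rescale and mix the selected coordinates, and very large factors can create cancellation. We exclude these possibilities using positivity.

### 4.1. Even order

**Theorem 4.1.** *For even $d\ge4$ and $1\le r\le\ell\le n$,*
$$\kappa_d(n,r,\ell)\ge(1-C_d\,\ell/n)\,T_d(\theta).$$
*For $r\ge2$, this holds even among entrywise nonnegative tensors whose forms are nonnegative.*

*Proof.* We may assume $\ell\le n/4$, by taking $C_d\ge4$. Put
$$m=\lfloor n/r\rfloor,\qquad p=\frac{\ell}{rm},\qquad t(k)=T_d\Big(\frac1{kp}\Big),\qquad T=t(\ell/r),\qquad c=t(m).$$
Then $p\le2\ell/n$ and $r(m-1)\ge n/2$. With $\theta'=1/(mp^2)\ge(1-\ell/n)\theta$, we have $T=T_d(\theta')$ and $c=T_d(p\theta')$. Since $T_d$ is convex and $T_d(0)=1$,
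$$T-c\ge(1-p)(T-1).\tag{4.1}$$

*Step 1: the residual.* Choose $r$ disjoint blocks of $m$ coordinates. Let $v_a$ be the normalized indicator of block $a$, and put $U=[v_1,\dots,v_r]$ and $\Pi=UU^\top$. Let $z_a$ be a random vector supported on block $a$, with independent entries distributed as $\operatorname{Poisson}(p)/(p\sqrt m)$. Define
$$\mathcal M=\sum_{a=1}^r\mathbb E\,z_a^{\otimes d},\qquad\mathcal E=\mathcal M-\Pi\cdot\mathcal M .$$
By (2.1), $\mathcal M(Ux)=c\sum_ax_a^d$. The form $\mathcal M$ is positive on nonzero vectors supported in a block, so $\mathcal E\ne0$.

For $k\le d$, the $k$-th moment of $\operatorname{Poisson}(p)/p$ is $T_k(1/p)\le(1+C_dp)p^{1-k}$. Grouping entries according to which indices coincide gives
$$\|\mathbb Ez_a^{\otimes d}\|^2\le(1+C_dp)\sum_\pi(mp^2)^{|\pi|-d}=(1+C_dp)T .$$
Since $\|\Pi\cdot\mathcal M\|^2=rc^2\ge r$, it follows that
$$\|\mathcal E\|^2\le r\,(T-1+C_d\,pT).\tag{4.2}$$

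Suppose that $y$ is supported on a set $S$ with $k_a$ elements in block $a$. The function $y\mapsto\mathbb E\langle z_a,y\rangle^d$ is convex and invariant under permutations of those $k_a$ coordinates. Replacing these coordinates by their average cannot increase it. By (2.1),
$$\mathcal M(y)\ge\sum_{a:\,k_a\ge1}t(k_a)\langle v_a,y\rangle^d.\tag{4.3}$$

*Step 2: the error outside the range of $U$.* Let $\mathcal X=U\cdot\mathcal C+\mathcal M$ for any symmetric $\mathcal C$. Then $\operatorname{opt}_r(\mathcal X)\le\|\mathcal E\|$. We claim that every principal approximation of size $\ell$ satisfies
$$\|\mathcal X-\widehat{\mathcal X}\|^2\ge(1-2d\ell/n)\|\mathcal E\|^2+\|\mathcal R\|^2,\qquad\mathcal R=U^\top\cdot(\widehat{\mathcal X}-\mathcal X).\tag{4.4}$$
Let $Q=\Pi+Q'$ be the orthogonal projector onto $\operatorname{range}(U)+\operatorname{range}(A)$, so that $\operatorname{rank}Q'\le\ell$. Since $Q\cdot\widehat{\mathcal X}=\widehat{\mathcal X}$,
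$$\|\mathcal X-\widehat{\mathcal X}\|^2\ge\|\mathcal M-Q\cdot\mathcal M\|^2+\|\mathcal R\|^2 .$$
Telescoping $Q^{\otimes d}-\Pi^{\otimes d}$ over the modes gives
$$\|\mathcal M-Q\cdot\mathcal M\|^2\ge\|\mathcal E\|^2-d\,\|Q'M_{(1)}\|^2 .$$
The matrix $M_{(1)}M_{(1)}^\top$ has $r$ equal diagonal blocks of the form $\alpha I+\alpha'\mathbf 1\mathbf 1^\top$ and is zero elsewhere. Hence $\|Q'M_{(1)}\|^2\le\ell\alpha$, while
$$r(m-1)\alpha=\|(I-\Pi)M_{(1)}\|^2\le\|\mathcal E\|^2 .$$
This proves (4.4).

*Step 3: the error inside the range of $U$.* If $r=1$, take $\mathcal X=\mathcal M-Tv_1^{\otimes d}$. By (4.3), this form is nonnegative on vectors with at most $\ell$ nonzero entries. So $\widehat{\mathcal X}(v_1)\ge0$, whereas $\mathcal X(v_1)=c-T$. Thus $\|\mathcal R\|^2\ge(T-c)^2$.

If $r\ge2$, define
$$N(x)=\|x\|^d-\sum_{a=1}^rx_a^d,\qquad\mathcal X_\lambda(y)=\lambda N(U^\top y)+\mathcal M(y),\qquad\lambda>0 .$$
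The form $N$ is nonnegative and vanishes exactly on the coordinate axes. Both the entries and the form of $\mathcal X_\lambda$ are nonnegative. We claim that
$$\liminf_{\lambda\to\infty}\ \inf_{S,A}\|\mathcal R\|^2\ge r(T-c)^2.\tag{4.5}$$

It suffices to consider sequences $\lambda\to\infty$ along which $S$ is fixed and $\mathcal R$ is bounded. Put $Y=P_SA^\top U$ and $B=U^\top Y$. Then
$$\mathcal R(x)=\lambda\big(N(Bx)-N(x)\big)+\mathcal M(Yx)-c\sum_ax_a^d .\tag{4.6}$$
At a coordinate vector $e_a$, nonnegativity of $N$ and (4.3) give
$$\mathcal R(e_a)+c\ \ge\ \mathcal M(Ye_a)\ \ge\sum_{b:\,k_b\ge1}t(k_b)B_{ba}^d .\tag{4.7}$$
The rows of $B$ with $k_b=0$ vanish, and $t\ge1$, so $B$ is bounded. Since $\mathcal M^{1/d}$ is a seminorm, (4.7) also shows that the forms $\mathcal M(Yx)$ are bounded. Divide (4.6) by $\lambda$ and pass to a subsequence. Then $B\to B_*$, where $N(B_*x)=N(x)$ for all $x$.

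The matrix $B_*$ is invertible. Indeed, translation by a kernel vector would preserve the union of the axes, and for $r\ge2$ only the zero vector does so. In particular, every $k_b\ge1$. Since $B_*$ maps zeros of $N$ to zeros of $N$, we have $B_*e_a=\gamma_ae_{\rho(a)}$ for a permutation $\rho$. Comparing coefficients of $x_a^2x_b^{d-2}$ gives $\gamma_a^2\gamma_b^{d-2}=1$ for all $a\ne b$. Hence $\prod_a|\gamma_a|=1$.

The function $t$ is decreasing. It is also log-convex, being a positive combination of the functions $k^{-j}$. Using (4.7), the arithmetic–geometric mean inequality and $\sum_bk_b\le\ell$, we obtain
$$\liminf\frac1r\sum_a\mathcal R(e_a)+c\ \ge\ \frac1r\sum_at(k_{\rho(a)})\gamma_a^d\ \ge\ \Big(\prod_bt(k_b)\Big)^{1/r}\ge T .$$
Since $\|\mathcal R\|^2\ge\sum_a\mathcal R(e_a)^2$, the Cauchy–Schwarz inequality proves (4.5).

*Step 4: conclusion.* Combine Step 3 with (4.1), (4.2) and (4.4). The smallest squared error divided by $\|\mathcal E\|^2$, or its limit inferior as $\lambda\to\infty$ when $r\ge2$, is at least
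$$1-\frac{2d\ell}n+(1-p)^2\frac{(T-1)^2}{T-1+C_dpT}\ \ge\ (1-C_d\ell/n)\,T_d(\theta).\tag{4.8}$$
Here we used $x^2/(x+y)\ge x-y$ and $T\ge(1-\ell/n)^{d-1}T_d(\theta)$. ∎

### 4.2. Odd order

A nonzero form of odd degree takes both signs. We recover positivity by multiplying a form of even degree by a new variable.

**Lemma 4.2.** *Let $d$ be odd, and let $F_\lambda=\lambda F_1+F_0$ be forms of degree $d-1$ in $n-1$ variables. Assume that $F_1\ne0$ has no real linear factor, and that $\operatorname{opt}_{r-1}(F_\lambda)^2\le\Delta$ for all $\lambda>0$. For $\sigma=\pm1$, put*
$$\Lambda_\sigma=\liminf_{\lambda\to\infty}\ \inf_{\widehat F}\|F_\lambda-\sigma\widehat F\|^2,$$
*where $\widehat F$ ranges over the principal approximations of $F_\lambda$ of size $\ell$. Then $\kappa_d(n,r,\ell)\ge\min(\Lambda_+,\Lambda_-)/\Delta$.*

*Proof.* We may assume that $\kappa_d$ is finite. The form $\mathcal X_\lambda=x_0F_\lambda(x)$ has $\operatorname{opt}_r(\mathcal X_\lambda)^2\le\Delta/d$. Choose principal approximations with
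$$d\,\|\mathcal X_\lambda-\widehat{\mathcal X}_\lambda\|^2\le\kappa_d\Delta+1/\lambda .$$
Each one factors as $\widehat{\mathcal X}_\lambda=fh$, where
$$f=\alpha x_0+f_0(x),\qquad h=h_0(x)+x_0h_1(x)+\cdots .$$
Here $f$ is linear and $h_0$ is a principal approximation of $F_\lambda$ of size $\ell$. Positive multiples of principal approximations are again principal approximations, so for large $\lambda$ we may normalize $\|f\|=1$.

By compactness, the norm of a product of two forms of fixed degrees is at least a constant times the product of their norms. Since $fh/\lambda\to x_0F_1$, the forms $h/\lambda$ are bounded. Along a subsequence, both $f$ and $h/\lambda$ converge. By unique factorization, their limits are $\sigma x_0$ and $\sigma F_1$ for some sign $\sigma$.

The part of the error that does not involve $x_0$ is $-f_0h_0$, and it is bounded. Hence $\|f_0\|=O(1/\lambda)$. Also $\|h_1\|=o(\lambda)$, so $f_0h_1\to0$. The part of the error that is linear in $x_0$ is $x_0(F_\lambda-\alpha h_0-f_0h_1)$. Therefore
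$$\kappa_d\Delta\ge\big\|F_\lambda-\sigma|\alpha|h_0\big\|^2-o(1),$$
which gives $\kappa_d\Delta\ge\Lambda_\sigma$. ∎

**Theorem 4.3.** *For odd $d\ge3$ and $4\le r\le\ell\le n$,*
$$\kappa_d(n,r,\ell)\ge(1-C_d\,\ell/n)\,T_{d-1}(\theta/40).$$
*For $d\ge5$, the argument $\theta/40$ may be replaced by $(1-1/r)\theta$.*

*Proof.* We may assume $\ell\le n/5$.

For $d\ge5$, let $F_\lambda$ be the family from Theorem 4.1 with parameters $(d-1,n-1,r-1,\ell)$, and let $\Delta=\|\mathcal E\|^2$. The form $F_1=N(U^\top\cdot)$ vanishes only on finitely many subspaces of codimension $r-2\ge2$, so it has no real linear factor. Every $\widehat F$ is a nonnegative form, so $\Lambda_-=\infty$. Lemma 4.2 and (4.8) give the result.

For $d=3$, put
$$g=\lceil r/2\rceil,\qquad q=r-1-g,\qquad m=\Big\lfloor\frac{n-1-g}q\Big\rfloor,\qquad k=\frac{2\ell}q .$$
Then $g\ge2$, $g>q\ge r/5$, $qm\ge n-r$, and $k/m\le3\ell/n$. Take the quadratic form with matrix
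$$F_\lambda=\lambda I_g\oplus\bigoplus_{a=1}^q\Big(I_m-\frac1k\mathbf 1\mathbf 1^\top\Big)\oplus0 .$$
Its leading part is a sum of $g\ge2$ squares and has no real linear factor. Its nonzero eigenvalues are $\lambda$, $1$ and $1-m/k<0$, with multiplicities $g$, $q(m-1)$ and $q$. Thus we may take $\Delta=q(m-1)\ge n/2$.

In a principal submatrix, each of the $q$ blocks contributes at most one negative eigenvalue, and does so only if more than $k$ of its indices are selected. Hence every $\widehat F$ has rank at most $\ell$ and fewer than $q/2$ negative eigenvalues. Since $q/2<g$, this gives $\|F_\lambda+\widehat F\|\ge\lambda$, so $\Lambda_-=\infty$. The Hoffman–Wielandt inequality gives
$$\Lambda_+\ge q(m-1)-\ell+\frac q2\Big(\frac mk-1\Big)^2 .$$
Consequently
$$\kappa_3\ge1-\frac{2\ell}n+\Big(1-\frac km\Big)^2\frac{q^2m}{8\ell^2}\ge(1-C_3\ell/n)\Big(1+\frac\theta{40}\Big).\qquad∎$$

Some restriction on $r$ is necessary for odd $d$. Any nonzero principal subtensor of odd order can be mapped to any symmetric rank-one tensor, so $\kappa_d(n,1,\ell)\le1$ when $\ell\ge d$.

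## 5. Optimal core size

Corollary 3.4 and Theorems 4.1 and 4.3 together give the main result.

**Theorem 5.1.** *Fix $d\ge3$. Let $n,r,\ell$ vary so that $\ell/n\to0$ and $\ell/(r\log2r)\to\infty$, and put $\theta=nr/\ell^2$.*

1. *If $d$ is even, then*
$$\kappa_d(n,r,\ell)=(1+o(1))\,T_d(\theta).$$
2. *If $d$ is odd, $r\ge4$, and $\theta$ stays bounded, then*
$$T_{d-1}(\theta/40)-o(1)\le\kappa_d(n,r,\ell)\le T_d(\theta)-\theta^{d-1}+o(1).$$

The polynomial in the first case has degree $d-1$, while both polynomials in the second have degree $d-2$. The dependence on parity is therefore a property of the approximation problem itself.

**Corollary 5.2.** *Fix $d\ge3$, $0<\varepsilon\le1$ and $r\ge1$, with $r\ge4$ if $d$ is odd. Let $\ell_\varepsilon(n)$ be the least $\ell\ge r$ with $\kappa_d(n,r,\ell)\le1+\varepsilon$. For all sufficiently large $n$,*
$$\frac d{20}\sqrt{\frac{nr}\varepsilon}\ \le\ \ell_\varepsilon(n)\ \le\ d\sqrt{\frac{nr}\varepsilon}.$$
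*If $d$ is even, then $\ell_\varepsilon(n)\sim\sqrt{nr/\theta_\varepsilon}$, where $\theta_\varepsilon>0$ solves $T_d(\theta_\varepsilon)=1+\varepsilon$.*

*Proof.* The ratio $\kappa_d$ is nonincreasing in $\ell$, so it suffices to apply Theorem 5.1 at the endpoints. At the upper endpoint, $\theta\to\varepsilon/d^2$, and (2.2) gives $\limsup\kappa_d\le e^{\varepsilon/2}<1+\varepsilon$. At the lower endpoint, $\theta\to400\varepsilon/d^2$. Since $\binom{d-1}2\ge d^2/9$, both cases of the theorem give $\liminf\kappa_d\ge1+10\varepsilon/9$. The last claim follows in the same way, because $T_d$ is continuous and strictly increasing. ∎

For example, matching twice the optimal squared error for every symmetric tensor of order four requires a core of side about $2.65\sqrt{nr}$, and this size suffices.

## 6. Conclusion

A subtensor core can preserve symmetry, but a relative-error guarantee then requires its side to grow like $\sqrt{nr}$. For general and antisymmetric tensors, no growth with $n$ is needed. The difference comes from entries with repeated indices. For even order, the polynomial $T_d$ measures this effect exactly in the limit, and Algorithm 3.1 attains it when given an optimal basis.

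Three points remain open. For odd order, we have determined the degree in $\theta$ and the order of the core size, but not the exact limiting ratio. Our sharp upper bound does not cover $\ell=O(r\log2r)$. Finally, our factor matrix need not contain an identity submatrix, as the factors in [7] do. The lower bounds apply to such factors too, but we have not shown that they can attain the upper bound.
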